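# Persistence landscapes and the covariance matrix: a short proof by chordless cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Aromi, Katz and Vives bounded the mean $L^1$-norm of the persistence landscape of Vietoris–Rips loops, for $N$ points drawn from a bivariate distribution with finite covariance, by an explicit function of $N$ times the smaller eigenvalue $\theta_2$ of the covariance matrix. Here, we give a short, elementary proof of their inequality, with the same constant for every $N$. It rests on one observation: in a thin strip, a cycle stays chordless only over a short range of scales. The proof does not need independence, and it works in $\mathbb R^m$ with $\theta_2+\dots+\theta_m$ in place of $\theta_2$. By a separate argument, we show that in the plane the exponential constant can be lowered to $6N$, and that linear growth is best possible for a bound valid for all distributions.

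**Keywords:** topological data analysis, persistence landscape, Vietoris–Rips complex, covariance matrix, chordless cycle

## 1. Introduction

The persistence landscape of Bubenik (2015) turns the persistent homology of a data set into a sequence of functions. Its norms serve as numerical summaries of the loops in the data, for instance in financial time series; see Gidea and Katz (2018). To interpret these norms, one needs to know how they respond to variance and correlation. Aromi, Katz and Vives (2021, Theorem 7) state that, for $N$ points sampled from a bivariate distribution with covariance eigenvalues $\theta_1\ge\theta_2$, the landscape $\Lambda$ of Vietoris–Rips loops satisfies

$$
\mathrm E\|\Lambda\|_1\le L_1(N)^2\,N\,\theta_2,\qquad L_1(N):=\sum_{i=4}^N\binom Ni. \tag{1}
$$

In this paper, we give a simpler proof of (1). We also give a direct proof of their other theorem, the scaling law for mean $p$-norms.

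We know of two other routes to (1), and both estimate the lifetime of each homology class. The original one assigns a subset of the cloud to a class and compares the lifetime with the dimensions of a rectangle fitted to that subset. The comparison is not proved there, and it fails for a regular hexagon (Example 6). The second route projects the cloud onto a line and applies the stability theorem; see Chazal et al. (2014), and Balitskiy et al. (2024) for related bounds on lifetimes in terms of widths. Besides stability, it needs the vanishing of Rips loops for subsets of a line and a count of the points in the diagram.

Our proof never follows a homology class from one scale to another. It counts chordless cycles at each scale and integrates the count. The only geometric estimate is one use of the triangle inequality.

The ingredients are classical. Chordless cycles span the first homology of a Rips complex; see Goff (2011, Lemma 2.1). Inspecting the leftmost vertex of a cycle is the usual way to show that unit interval graphs are chordal; see Golumbic (1980) for this subject. Total persistence of flag complexes is studied by Beers and Botnan (2025), among others. From Aromi et al. (2021) we keep the principal axes, the count $L_1(N)$ of subsets and the final bound of a maximum by a sum. Our contribution is to combine these so that no estimate of an individual lifetime is needed.

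Section 2 fixes the definitions. Section 3 contains the proof of (1), the scaling law and two examples. Section 4, which is not needed for (1), determines the optimal order of the constant in the plane. Section 5 concludes.

## 2. Background

### 2.1 Persistent homology

Let $\mathbb X\subset\mathbb R^m$ be a finite point cloud. Repeated sample points are counted once, which does not affect homology. For $t\ge0$, the Vietoris–Rips complex $R_t$ has as simplices the subsets of $\mathbb X$ of diameter at most $t$. Homology is taken over a fixed field.

The persistence diagram of loops is the finite multiset $\{(b_i,d_i)\}_{i\in I}$ such that $(H_1(R_t))_{t\ge0}$ is the direct sum of the interval modules on $[b_i,d_i)$; see Zomorodian and Carlsson (2005). Every $d_i$ is finite, because $R_t$ is a simplex for large $t$. In particular, $\dim H_1(R_t)$ is the number of intervals containing $t$, so the *total persistence* is

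$$
T:=\sum_{i\in I}(d_i-b_i)=\int_0^\infty\dim H_1(R_t)\,dt. \tag{2}
$$

### 2.2 The persistence landscape

**Definition 1** *Let $f_i(t)=\max\{0,\min\{t-b_i,\,d_i-t\}\}$. Let $\lambda_k(t)$ be the $k$-th largest of the values $f_i(t)$, with $\lambda_k=0$ for $k>|I|$. The persistence landscape is $\Lambda=(\lambda_k)_{k\ge1}$. As in Aromi et al. (2021), we put $\|\Lambda\|_p=\sum_k\|\lambda_k\|_p$ for $1\le p<\infty$.*

Sorting does not change a sum, so $\sum_k\lambda_k=\sum_if_i$. The triangle under $f_i$ has area $(d_i-b_i)^2/4$. Hence

$$
\|\Lambda\|_1=\frac14\sum_{i\in I}(d_i-b_i)^2\le\frac{T^2}{4}. \tag{3}
$$

These quantities are Borel functions of the sample: once the order of the pairwise distances is fixed, including ties and zeros, each $b_i$ and $d_i$ is the distance between a fixed pair of points.

## 3. Mean norms of persistence landscapes

### 3.1 The covariance bound and the scaling law

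We start with a deterministic estimate. Note that $L_1(N)$ counts the subsets of an $N$-point set with at least four elements.

**Proposition 2** *Let $\mathbb X$ consist of the points $P_i=(x_i,y_i)\in\mathbb R\times\mathbb R^{m-1}$, $1\le i\le N$, and let $r=\max_i|y_i|$. Then $T\le 2r\,L_1(N)$.*

**Proof** Call $S\subseteq\mathbb X$ a *ring at scale $t$* if $|S|\ge4$ and the edges of $R_t$ with both ends in $S$ form a single cycle through all of $S$. The space $H_1(R_t)$ is spanned by the simple cycles of the graph of $R_t$. A chord splits such a cycle into a sum of two shorter ones, and a cycle of length three bounds a triangle. Therefore

$$
\dim H_1(R_t)\le\#\{\text{rings at scale }t\}. \tag{4}
$$

Suppose that $S$ is a ring at two scales $s<t$. It spans exactly $|S|$ edges at both scales, and $R_s\subseteq R_t$, so these are the same edges. Let $P_i$ be a point of $S$ with least first coordinate, and let $P_j,P_k$ be its two neighbors on the cycle. Both $x_j$ and $x_k$ lie in $[x_i,x_i+s]$. Since $|S|\ge4$, the points $P_j$ and $P_k$ are not joined in $R_t$. Thus

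$$
t<|P_j-P_k|\le|x_j-x_k|+|y_j-y_k|\le s+2r.
$$

So the scales at which a given $S$ is a ring lie in an interval of length $2r$. There are at most $L_1(N)$ sets $S$. Integrating (4) and using (2) gives the claim. ∎

The case $m=2$ of the next theorem is (1).

**Theorem 3** *Let $X^1,\dots,X^N$ be random vectors in $\mathbb R^m$, $m\ge2$, not necessarily independent, with a common mean $\mu$ and a common finite covariance matrix $\Sigma$. Let $\theta_1\ge\dots\ge\theta_m$ be the eigenvalues of $\Sigma$. Then the landscape of loops of $\mathbb X=\{X^1,\dots,X^N\}$ satisfies*

$$
\mathrm E\|\Lambda\|_1\le L_1(N)^2\,N\,(\theta_2+\dots+\theta_m).
$$

**Proof** Take orthonormal coordinates with origin $\mu$ and first axis along an eigenvector for $\theta_1$. Then $X^i=(x_i,y_i)$ with $\mathrm E|y_i|^2=\theta_2+\dots+\theta_m$. By (3) and Proposition 2,

$$
\|\Lambda\|_1\le\frac{T^2}{4}\le L_1(N)^2\max_i|y_i|^2\le L_1(N)^2\sum_{i=1}^N|y_i|^2. \tag{5}
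$$

Take expectations. ∎

**Remark 4** *Let $m=2$, with positive variances $\sigma_x^2,\sigma_y^2$ and correlation $\rho$. Since $\theta_1\theta_2=(1-\rho^2)\sigma_x^2\sigma_y^2$ and $\theta_1\ge\sigma_x^2$, we have $\theta_2\le(1-\rho^2)\sigma_y^2$. For fixed $N$ and fixed variances, it follows that $\mathrm E\|\Lambda\|_1\to0$ as $\rho\to\pm1$.*

We turn to the scaling law, Theorem 6 of Aromi et al. (2021). The change of variables below is theirs, but their appeal to the law of large numbers can be omitted.

**Theorem 5** *Under the assumptions of Theorem 3, for $h>0$ and $1\le p<\infty$,*

$$
\mathrm E\|\Lambda_{h\mathbb X}\|_p=h^{\frac{p+1}{p}}\,\mathrm E\|\Lambda_{\mathbb X}\|_p<\infty .
$$

*In particular, if multiplication by $h$ carries a distribution $F(\mu,\Sigma)$ to $F(h\mu,h^2\Sigma)$, this identity relates the mean norms of independent $N$-point samples from the two distributions.*

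**Proof** The Rips complex of $h\mathbb X$ at scale $ht$ is that of $\mathbb X$ at scale $t$. So $\lambda_k(t)$ becomes $h\lambda_k(t/h)$, whose $p$-norm is $h^{1+1/p}\|\lambda_k\|_p$. Sum over $k$ and take expectations.

For finiteness, (4) shows that no $t$ lies in more than $L_1(N)$ intervals, so $\lambda_k=0$ for $k>L_1(N)$. Each $\lambda_k$ is at most $T$ and vanishes outside a set of measure at most $T$. Hence $\|\Lambda\|_p\le L_1(N)\,T^{1+1/p}$, which is integrable because $\mathrm E\,T^2<\infty$ by (5). ∎

### 3.2 Two examples

The first example shows why the geometric step of the original proof had to be replaced. Both examples also limit the extensions of (1) suggested in Remarks 9 and 10 of Aromi et al. (2021).

**Example 6** The original proof uses the inequality $d-b\le\sqrt{\alpha^2+\beta^2}-\alpha$. Here $\alpha$ is the diameter of the set carrying a loop, and $\beta$ is its extent in the direction orthogonal to that diameter. Consider the vertices of a regular hexagon of side $1$. The complex $R_t$ is a six-cycle for $1\le t<\sqrt3$, and the boundary of an octahedron for $\sqrt3\le t<2$. We have $\alpha=2$ and $\beta=\sqrt3$, but

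$$
d-b=\sqrt3-1>0.73>0.65>\sqrt7-2=\sqrt{\alpha^2+\beta^2}-\alpha.
$$

Moreover, the uniform distribution on these six points, placed in $\mathbb R^3$, has $\theta_3=0$. Yet an independent sample of size $N\ge6$ has a Rips cavity with positive probability. Thus cavities are not controlled by $\theta_3$.

**Example 7** In Theorem 3, the sum $\theta_2+\dots+\theta_m$ cannot be replaced by $\theta_2$ with a constant depending only on $N$. Let $m\ge3$ and let $e_1,\dots,e_m$ be the standard basis. Give mass $1/4$ to each of $\pm e_1/\sqrt2$, and mass $1/(4(m-1))$ to each of $\pm e_2,\dots,\pm e_m$. Then $\theta_2=1/(2(m-1))$.

With probability at least $1/128$, four independent points consist of $e_1/\sqrt2$, $-e_1/\sqrt2$ and unit vectors on two different remaining axes. They form a quadrilateral with sides $\sqrt{3/2}$ and diagonals $\sqrt2$, whose diagram is $\{(\sqrt{3/2},\sqrt2)\}$. So $\mathrm E\|\Lambda\|_1$ stays bounded away from zero as $m\to\infty$, while $\theta_2\to0$.

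## 4. Dependency on the sample size

The constant in (1) grows exponentially with $N$. A longer argument gives the correct order in the plane. It uses the ordered Yao graph; see Yao (1982), Bose et al. (2004) and Ágoston et al. (2025). The idea that each added point creates boundedly many loops appears, at a fixed scale, in Goff (2011, Theorem 3.2).

**Proposition 8** *For distinct points $P_i=(x_i,y_i)\in\mathbb R^2$, $1\le i\le N$, we have $\|\Lambda\|_1\le6\sum_iy_i^2$.*

**Proof** Fix $u\ge0$. Call $P_i$ *low* if $|y_i|\le u$, and let $n(u)$ be the number of points that are not low. We will show that

$$
\#\{a\in I:\ d_a-b_a>2u\}\le6\,n(u). \tag{6}
$$

Multiplying (6) by $2u$ and integrating over $u\ge0$ gives the proposition, by (3).

First, every $1$-cycle of $R_s$ on low points bounds in $R_{s+2u}$. To see this, list the low points as $Q_1,Q_2,\dots$ by nondecreasing first coordinate. If $Q_iQ_j$ is an edge of $R_s$ with $i<j$, then $Q_i,Q_{i+1},\dots,Q_j$ span a simplex of $R_{s+2u}$. In that simplex the edge is homologous to the path $Q_iQ_{i+1}\cdots Q_j$. The given cycle is therefore homologous to a cycle supported on the path $Q_1Q_2\cdots$, and such a cycle is zero.

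Next, relabel so that $|y_1|\le\dots\le|y_N|$. Divide the plane around each $P_j$ into six sectors of angle $60^\circ$. In each sector that contains some of $P_1,\dots,P_{j-1}$, *mark* one edge from $P_j$ to a nearest such point. At most $6n(u)$ marked edges have an endpoint that is not low.

Every edge $P_iP_j$ of $R_s$, with $i<j$, is homologous in $R_s$ to a path of marked edges of $R_s$. Indeed, if it is unmarked, let $P_kP_j$ be the edge marked from $P_j$ in the same sector. Then $|P_k-P_j|\le|P_i-P_j|\le s$ and the angle at $P_j$ is at most $60^\circ$, so $|P_i-P_k|\le s$. We may thus replace $P_iP_j$ by $P_iP_k+P_kP_j$. Since $i,k<j$, induction on $j$ applies.

Finally, the interval decomposition provides cycles $z_a$ in $R_{b_a}$, $a\in I$, with two properties. Those with $b_a\le t<d_a$ give a basis of $H_1(R_t)$, and $z_a$ bounds in $R_{d_a}$. By the previous paragraph, we may take every $z_a$ to consist of marked edges.

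Suppose that (6) fails. Then some nontrivial combination $z=\sum c_az_a$ of the cycles with $d_a-b_a>2u$ has coefficient zero on every marked edge with an endpoint that is not low. Among the indices with $c_a\ne0$, choose $a$ with the largest $b_a$. Then $z$ is a cycle of $R_{b_a}$ on low points, so it bounds in $R_{b_a+2u}$. But $b_a+2u<d_a$, so the class of $z$ at that scale has the nonzero coordinate $c_a$. This is a contradiction. ∎

**Theorem 9** *Under the assumptions of Theorem 3 with $m=2$,*

$$
\mathrm E\|\Lambda\|_1\le6N\theta_2 .
$$

*Conversely, there is an absolute constant $c>0$ such that, for each $N\ge4$, some bivariate distribution (depending on $N$) with $\theta_2>0$ has $\mathrm E\|\Lambda\|_1\ge cN\theta_2$ for independent samples of size $N$.*

**Proof** For the upper bound, apply Proposition 8 in the coordinates used for Theorem 3 and take expectations.

For the lower bound, give mass $1/N$ to each of the four points $(\pm1,\pm1)$ and the remaining mass to $(5,0)$. Then $0<\theta_2\le4/N$. The probability that each of the four points is drawn exactly once is

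$$
\frac{N(N-1)(N-2)(N-3)}{N^4}\Big(1-\frac4N\Big)^{N-4}\ge\frac{3}{32}\,e^{-4},
$$

where $0^0=1$. The point $(5,0)$, if present, is isolated at scales below $\sqrt{17}$. So on this event the diagram contains $(2,2\sqrt2)$, and $\|\Lambda\|_1\ge(\sqrt2-1)^2$. Since $N\theta_2\le4$, we may take $c=\frac{3}{128}e^{-4}(\sqrt2-1)^2$. ∎

## 5. Concluding remarks

Strong correlation suppresses Rips loops for an elementary reason. The two neighbors of the leftmost vertex of a cycle lie on the same side of it, so in a thin cloud they are joined soon after the cycle forms. Integrating this observation over all scales gives the inequality of Aromi, Katz and Vives with its original constant. For bivariate distributions, the best constant valid for all distributions has order $N$; we have not determined its exact value.
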